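\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Thresholded 2-Stage Least Squares: Eigenvector Spatial Filtering without Selection or Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study instrumental variables estimation when an unknown spatial component is represented by the eigenvectors of a spatial weights matrix. \citet{bct24} obtain asymptotic normality when the relevant eigenvectors are known or perfectly selected, and their selection result allows $O(\sqrt n)$ eigenvectors, all with large coefficients. We show that neither selection nor sparsity is needed. What matters is the number $\kappa$ of eigenvectors \emph{shared} by the spatial components of the outcome and the instruments. A thresholded two-stage least squares estimator is uniformly asymptotically normal, with consistent standard errors, even when both components are dense. It reaches $\kappa=o(\sqrt n)$ under four moments if the innovations are symmetric or the eigenvectors are delocalised, and $\kappa=o(\sqrt n/\log n)$ for sub-Gaussian innovations and any eigenvectors. It is also equivalent to the infeasible estimator with known support, for supports as large as $o(n)$. The orders $o(\sqrt n)$ and $o(n)$ cannot be improved by any procedure.
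\end{abstract}

\section{Introduction}

Applied researchers often want the effect of an endogenous variable in data with a spatial dimension. Instrumental variables deal with the endogeneity, but the instruments usually have a geography of their own, and so do the unobserved determinants of the outcome. If the two have even one strong spatial pattern in common, two-stage least squares (2SLS) can be inconsistent. We consider a researcher who has a spatial weights matrix (SWM), does not know which patterns are present, and regards them as a nuisance.

Eigenvector Spatial Filtering \citep[ESF;][]{grif03} represents these patterns by eigenvectors of the SWM. \citet{bct25} choose the eigenvectors by a Lasso tuned with Moran's $I$, and consider post-selection inference with exogenous regressors. \citet{bct24}, henceforth BCT, treat endogenous regressors with their Moran's $I$ 2-Stage Lasso (Mi-2SL). Their main result, Theorem 2, gives the normal limit of 2SLS when the set $\Omega$ of relevant eigenvectors is included as controls. We call this the oracle estimator. To pass from the oracle to Mi-2SL they need perfect selection, which they obtain from $s=|\Omega|=O(\sqrt n)$, a lower bound on the non-zero coefficients and an irrepresentable condition. They leave the effect of selection mistakes open. The question matters because limits derived from perfect selection generally fail to hold uniformly \citep{lp05}.

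Several literatures offer partial answers. Double selection tolerates mistakes if $s\log n=o(\sqrt n)$ when there are $n$ candidate controls \citep{bch14,chs15}. Later work trades the sparsity of one nuisance regression against that of the other \citep{dml18,jm18,bwz19,lww23}, or removes higher-order bias \citep{cst26}. These results cover general controls, but they rely on independently sampled rows, which eigenvectors do not have, and they restrict the complexity of at least one nuisance regression. For an orthonormal basis, penalising the coefficients amounts to robust regression on the transformed data \citep{gannaz07,so11}. In the corresponding outlier model, \citet{beyhum19} obtains the oracle limit for sub-Gaussian data when $s\log n=o(\sqrt n)$. \citet{sp24} use robust regression to remove spectrally sparse confounding from time series, with error bounds but no limit distribution. Finally, the idea that only shared spatial patterns confound is familiar in spatial statistics \citep{guan23}. \citet{bod25} use it to obtain asymptotic normality under a plurality rule, with a fixed number of basis functions whose coefficients are fixed.

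Our contribution is a distribution theory, with all $n$ eigenvectors as candidates, in which the restriction falls on the shared patterns alone. It improves BCT's theorem in four ways.
\begin{enumerate}
\item Normality holds for a feasible estimator without knowledge of $\Omega$, a lower bound on the coefficients or an irrepresentable condition. The outcome and the instruments may each load on a positive fraction of the eigenvectors, and the first stage needs no sparse representation (Theorem \ref{th:clt}).
\item The estimator is asymptotically equivalent to the oracle, and so has BCT's variance, for $s$ up to $o(n)$ rather than $O(\sqrt n)$ (Theorem \ref{th:oracle}).
\item The $\psi$-dependence conditions that BCT take from \citet{kms21} are dropped. A variance inequality valid for every orthonormal basis takes their place (Lemma \ref{lem:var}). Disturbances and instruments may also follow spatial processes of unknown form.
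\item The threshold is exact. In a Gaussian benchmark, and for every SWM, confidence sets with asymptotically exact coverage and length of order $n^{-1/2}$ exist if and only if the number of shared eigenvectors is $o(\sqrt n)$ (Theorem \ref{th:sharp}).
\end{enumerate}
These results concern a different estimator from Mi-2SL, and we make no claim about Mi-2SL under our assumptions.

Section \ref{sec:model} sets out the model and the estimator. Section \ref{sec:theory} contains the limit theory and Section \ref{sec:sharp} the impossibility results. Section \ref{sec:conc} concludes, and the appendix holds the proofs.

\section{Structural model and estimation procedure}\label{sec:model}

\subsection{Underlying structural model}

Let $\bm W$ be a symmetric $n\times n$ SWM and $\bm E=(\bm e_1,\dots,\bm e_n)=(e_{ij})$ an orthogonal matrix of its eigenvectors. Throughout, $i$ indexes units, $j$ indexes eigenvectors, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The structural equation is
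\begin{equation}\label{eq:model}
\bm y=\bm G\bm\beta_0+\bm E\bm\gamma+\bm\varepsilon ,
\end{equation}
where $\bm G$ is an $n\times k$ matrix of possibly endogenous regressors and, as in BCT, $\bm\gamma\in\R^n$ is a vector of unknown constants. The instruments form an $n\times q$ matrix $\bm H$, with $q\ge k$. BCT's model has $\bm G=[\bm X_1,\bm x_2]$ and $\bm H=[\bm X_1,\bm Z_2]$.

Write $\bm g_j=\bm G'\bm e_j$, $\bm h_j=\bm H'\bm e_j$, $u_j=\bm e_j'\bm\varepsilon$ and $r_j(\bm b)=\bm e_j'(\bm y-\bm G\bm b)$. Then $r_j:=r_j(\bm\beta_0)=\gamma_j+u_j$. The disturbances and instruments are generated from unit-level innovations $\eta_i\in\R$ and $\bm\xi_i\in\R^p$ by
\begin{equation}\label{eq:spec}
u_j=d_j\sum_ie_{ij}\eta_i,\qquad \bm h_j=\bm\theta_j+\bm v_j,\qquad \bm v_j=\bm B_j\sum_ie_{ij}\bm\xi_i .
\end{equation}
The scalars $d_j$, vectors $\bm\theta_j$ and $q\times p$ matrices $\bm B_j$ are unknown constants.

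Independent disturbances correspond to $d_j=\sigma$. More generally, $\bm\varepsilon=d(\bm W)\bm\eta$ has the form \eqref{eq:spec} for any function $d$, which covers spatial autoregressions and moving averages of unknown order. The $\bm\theta_j$ describe the systematic geography of the instruments, and the $\bm v_j$ their random variation. Setting $\bm B_j=\bm0$ gives arbitrary fixed instruments. Spatial lags of $\bm y$ up to a fixed order can be placed in $\bm G$, with lags of the instruments in $\bm H$.

The number of shared eigenvectors is
\[
\kappa=\#\{j:\gamma_j\ne0\text{ and }\bm\theta_j\ne\bm0\}.
\]
Their identity is unknown, and their coefficients may range from undetectably small to order $\sqrt n$.

\subsection{Thresholded 2-Stage Least Squares}

Fix an even, three times continuously differentiable $\varphi:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. For a non-random threshold $\tau=\tau_n\ge1$ put
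\[
\psi_\tau(x)=x\,\varphi(x/\tau),
\]
applied to vectors element by element. This function keeps small coordinates and removes large ones. Algorithm \ref{alg} applies it once to the instruments and repeatedly to the residuals.

\begin{algorithm}[ht]
\caption{Thresholded 2SLS}\label{alg}
\begin{enumerate}
\item Compute $\bm z_j=\psi_\tau(\bm h_j)$ and the filtered instruments $\bm Z=\sum_j\bm e_j\bm z_j'$.
\item Let $\bm b_0$ be the 2SLS estimate from regressing $\bm y$ on $\bm G$ with instruments $\bm Z$.
\item For $t=0,\dots,T-1$, where $T=\lceil\log_2n\rceil$, set $\hat\gamma_j=r_j(\bm b_t)-\psi_\tau(r_j(\bm b_t))$. Let $\bm b_{t+1}$ be the 2SLS estimate from regressing $\bm y-\bm E\hat{\bm\gamma}$ on $\bm G$ with instruments $\bm Z$.
\item Report $\hat{\bm\beta}=\bm b_T$.
\end{enumerate}
\end{algorithm}

Alternating thresholding with least squares follows \citet{so11}, and downweighting both instruments and residuals is in the tradition of \citet{kw85}. The reason for filtering both is that the resulting moment, $\sum_j\bm z_j\psi_\tau(r_j)$, has expectation $\sum_j\E[\bm z_j]\,\E[\psi_\tau(r_j)]$. With symmetric innovations, an eigenvector contributes nothing to this sum unless it is shared, and a shared one contributes $O(\tau^2)$ however large its coefficients are. We can therefore let $\tau$ diverge arbitrarily slowly, although the algorithm then makes many selection mistakes.

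Define
\begin{gather*}
\hat{\bm M}=\frac1n\sum_j\bm z_j\bm z_j',\qquad
\hat{\bm Q}=\frac1n\sum_j\bm z_j\bm g_j',\qquad
\hat{\bm A}=(\hat{\bm Q}'\hat{\bm M}^{-1}\hat{\bm Q})^{-1}\hat{\bm Q}'\hat{\bm M}^{-1},\\
\bm S(\bm b)=\frac1{\sqrt n}\sum_j\bm z_j\psi_\tau(r_j(\bm b)),\qquad
\hat{\bm\Sigma}(\bm b)=\frac1n\sum_j\bm z_j\bm z_j'\psi_\tau(r_j(\bm b))^2 .
\end{gather*}
The variance estimator is $\hat{\bm V}=\hat{\bm A}\hat{\bm\Sigma}(\hat{\bm\beta})\hat{\bm A}'$. This is the sandwich of \citet{white80}, computed across eigenvectors rather than units.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

The dimensions $k,q,p$ and the constants $K,c>0$ are fixed. Everything else may depend on $n$. We treat $\bm W$ as non-random. Each result holds along every sequence of data generating processes (DGPs) satisfying its assumptions, and hence uniformly over classes in which the assumptions hold uniformly.

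\begin{assump}[Regularity of DGP]\label{as:reg}\
\begin{enumerate}
\item $\eta_1,\dots,\eta_n,\bm\xi_1,\dots,\bm\xi_n$ are mutually independent with mean zero, $\E\eta_i^2=1$, $\E\bm\xi_i\bm\xi_i'=\bm I$, $\E\eta_i^4\le K$ and $\E\|\bm\xi_i\|^4\le K$.
\item $K^{-1}\le|d_j|\le K$ and $\|\bm B_j\|\le K$ for all $j$.
\item $\sum_j\gamma_j^2\le Kn$, $\sum_j\|\bm\theta_j\|^2\le Kn$ and $\|\bm G\|^2=O_p(n)$.
\end{enumerate}
\end{assump}

Assumption \ref{as:reg}.3 only bounds mean squares across units. The dependence between $\bm G$ and $\bm\varepsilon$ is unrestricted.

\begin{assump}[Rank]\label{as:rank}\
\begin{enumerate}
\item The smallest eigenvalue of $\hat{\bm M}$ is at least $c$ with probability tending to one.
\item $\hat{\bm Q}-\bm Q_n\to_p\bm0$ for non-random matrices $\bm Q_n$ with smallest singular value at least $c$.
\end{enumerate}
\end{assump}

This is the usual relevance condition, applied to the filtered instruments. The convergence in part 2 is automatic for stable linear spatial first stages of any order, as explained after Lemma \ref{lem:second}. Under the conditions of Theorem \ref{th:oracle}, the whole assumption follows from its counterpart for the oracle.

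To state the main condition, let
\[
\bar\theta_j=\min(\|\bm\theta_j\|,\tau),\qquad
\bar\gamma_j=\begin{cases}|\gamma_j|,&|\gamma_j|\le4\tau,\\ \tau\,\p(|u_j|\ge|\gamma_j|/2),&|\gamma_j|>4\tau,\end{cases}
\]
and let $\rho_j=|\E\psi_\tau(u_j)|+\|\E\psi_\tau(\bm v_j)\|$, which measures the effect of skewness.

\begin{assump}[Limited spectral overlap]\label{as:over}\
\begin{enumerate}
\item $\tau\to\infty$ and $\tau^4/n\to0$.
\item $\sum_j(\bar\theta_j+\rho_j)(\bar\gamma_j+\rho_j)=o(\sqrt n)$.
\item $\sum_{j:|\gamma_j|>4\tau}\bar\theta_j^2=o(n)$.
\end{enumerate}
\end{assump}

Assumption \ref{as:over} replaces BCT's sparsity and selection assumptions. It discounts both very small and very large $\gamma_j$. The next lemma gives sufficient conditions that ignore the sizes of the coefficients.

\begin{lem}\label{lem:suff}
Let Assumptions \ref{as:reg} and \ref{as:over}.1 hold. Then $\sum_j\rho_j^2\to0$ in each of the following cases:
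\begin{enumerate}
\item[(a)] every $\eta_i$ and $\bm\xi_i$ is symmetrically distributed about zero;
\item[(b)] the eigenvectors are delocalised, that is, $\max_{i,j}|e_{ij}|\le K/\sqrt n$;
\item[(c)] the innovations are uniformly sub-Gaussian and $\tau^2\ge C_0\log n$ for a large enough constant $C_0$;
\item[(d)] the innovations have uniformly bounded moments of order $m\ge4$ and $n\tau^{2-2m}\to0$.
\end{enumerate}
In these cases Assumption \ref{as:over}.2 reduces to $\sum_j\bar\theta_j\bar\gamma_j=o(\sqrt n)$, and all of Assumption \ref{as:over} holds if $\kappa\tau^2=o(\sqrt n)$.
\end{lem}

\textbf{Proof:} See Appendix \ref{app}.

In cases (a) and (b), any given bound $\kappa\le\kappa_n=o(\sqrt n)$ is covered by a slowly diverging $\tau$. Case (b) includes the trigonometric eigenvectors of rectangular lattices and tori. Case (c) allows $\kappa=o(\sqrt n/\log n)$ for every SWM.

\subsection{Dependence between spectral coordinates}

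The $u_j$ are uncorrelated, but without normality they are generally dependent, and Algorithm \ref{alg} transforms them non-linearly. The following consequence of the Efron--Stein inequality controls this dependence with no condition on the spatial structure.

\begin{lem}\label{lem:var}
Let $\bm\xi_1,\dots,\bm\xi_n\in\R^p$ be independent with mean zero, identity covariance and $\E\|\bm\xi_i\|^4\le K$. Let $(e_{ij})$ be any orthogonal matrix and $\bm\xi_j^*=\sum_ie_{ij}\bm\xi_i$. If $f_j:\R^p\to\R$ has an $L_j$-Lipschitz gradient for each $j$, then
\[
\var\Big(\sum_jf_j(\bm\xi_j^*)\Big)\le4\sum_j\E\|\nabla f_j(\bm\xi_j^*)\|^2+\Big(4p+\frac K2\Big)\sum_jL_j^2 .
\]
\end{lem}

\textbf{Proof:} See Appendix \ref{app}.

The bound has no cross terms, so it has the form one would get for independent coordinates. Since $\psi_\tau''=O(1/\tau)$, it lets us linearise the thresholding however slowly $\tau$ diverges.

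\subsection{Estimation consistency}

Put $\bm\alpha_j=\psi_\tau(\bm\theta_j)$, $c_j=\psi_\tau(\gamma_j)$ and $\bm\ell_j=(\bm\alpha_j+\bm v_j)u_j+c_j\bm v_j$. The $\bm\ell_j$ are centred and uncorrelated. Let
\begin{align*}
\bm M_n&=\frac1n\sum_j(\bm\alpha_j\bm\alpha_j'+\bm B_j\bm B_j'),\\
\bm\Sigma_n&=\frac1n\sum_j\E\bm\ell_j\bm\ell_j'=\frac1n\sum_j\big\{d_j^2(\bm\alpha_j\bm\alpha_j'+\bm B_j\bm B_j')+c_j^2\bm B_j\bm B_j'\big\},
\end{align*}
and set $\bm A_n=(\bm Q_n'\bm M_n^{-1}\bm Q_n)^{-1}\bm Q_n'\bm M_n^{-1}$ and $\bm V_n=\bm A_n\bm\Sigma_n\bm A_n'$.

\begin{theorem}\label{th:cons}
Under Assumptions \ref{as:reg}--\ref{as:over},
\[
\sqrt n(\hat{\bm\beta}-\bm\beta_0)=\bm A_n\frac1{\sqrt n}\sum_j\bm\ell_j+o_p(1)=O_p(1).
\]
Moreover $\hat{\bm V}-\bm V_n\to_p\bm0$, and for large $n$ the eigenvalues of $\bm V_n$ are bounded away from zero and infinity.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app}.

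The term $c_j\bm v_j$ shows what happens to a spatial pattern that the filter misses. It adds to the variance without creating first-order bias, and $\hat{\bm V}$ accounts for it.

\subsection{Asymptotic distribution}

Normality requires a Lindeberg-type condition.

\begin{assump}[No dominant unit]\label{as:lind}
Either the innovations are Gaussian, or
\[
\max_i\Big\|\sum_je_{ij}d_j\bm\alpha_j\Big\|+\max_i\Big\|\sum_je_{ij}c_j\bm B_j\Big\|=o(\sqrt n).
\]
\end{assump}

Both maxima are $O(\sqrt n)$ under Assumption \ref{as:reg}. The condition thus only prevents one unit from carrying a fixed share of a filtered spatial component. By Cauchy--Schwarz it is automatic if only $o(n/\tau^2)$ of the $\gamma_j$ and $\bm\theta_j$ are non-zero.

\begin{theorem}\label{th:clt}
Under Assumptions \ref{as:reg}--\ref{as:lind},
\[
\hat{\bm V}^{-1/2}\sqrt n(\hat{\bm\beta}-\bm\beta_0)\to_dN(\bm0,\bm I_k).
\]
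In addition, $\bm S(\bm\beta_0)'\hat{\bm\Sigma}(\bm\beta_0)^{-1}\bm S(\bm\beta_0)\to_d\chi^2_q$, and this does not require Assumption \ref{as:rank}.2.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app}.

For example, take $\tau=\log n$ in any of cases (a)--(c) of Lemma \ref{lem:suff}. The outcome and the instruments may then each load on an unknown half of the eigenvectors, with $n^{0.49}$ in common. The second statement gives a test of the \citet{ar49} type that remains valid with weak instruments.

We now compare $\hat{\bm\beta}$ with the oracle. For a non-random set $\Omega$ of size $s$, let $(\hat{\bm\beta}_\Omega,\hat{\bm\gamma}_\Omega)$ be the 2SLS estimate from regressing $\bm y$ on $[\bm G,\bm E_\Omega]$ with instruments $[\bm H,\bm E_\Omega]$. Put $\hat{\bm M}_\Omega=n^{-1}\sum_{j\notin\Omega}\bm h_j\bm h_j'$ and $\hat{\bm Q}_\Omega=n^{-1}\sum_{j\notin\Omega}\bm h_j\bm g_j'$.

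\begin{theorem}\label{th:oracle}
Let Assumptions \ref{as:reg} and \ref{as:over} hold, and let Assumption \ref{as:rank} hold for $(\hat{\bm M}_\Omega,\hat{\bm Q}_\Omega)$. Suppose that
\begin{equation}\label{eq:oracle}
s\tau^2=o(n),\qquad\sum_{j\notin\Omega}\gamma_j^2\to0,\qquad\sum_{j\notin\Omega}\|\bm\theta_j\|^2\one\{\|\bm\theta_j\|>\tau\}=o(n).
\end{equation}
Then Assumption \ref{as:rank} holds, and
\[
\sqrt n\,\|\hat{\bm\beta}-\hat{\bm\beta}_\Omega\|+\|\bm E_\Omega'(\bm y-\bm G\hat{\bm\beta})-\hat{\bm\gamma}_\Omega\|\to_p0 .
\]
If $d_j=\sigma$ for all $j$, then also $\hat{\bm V}-\sigma^2(\hat{\bm Q}_\Omega'\hat{\bm M}_\Omega^{-1}\hat{\bm Q}_\Omega)^{-1}\to_p\bm0$.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app}.

The last matrix is the $\bm\beta$ block of the variance in BCT's Theorem 2. If $\Omega$ contains the supports of $(\gamma_j)$ and $(\bm\theta_j)$, the last two conditions in \eqref{eq:oracle} hold trivially. In cases (a) and (b) of Lemma \ref{lem:suff}, a slowly diverging $\tau$ then matches the oracle whenever
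\[
s=o(n)\quad\text{and}\quad\kappa=o(\sqrt n).
\]

BCT's selection regime also satisfies Assumption \ref{as:over}, without symmetry or delocalisation. Their selection lemma has $s=O(\sqrt n)$. Their Assumption 3 scales the eigenvectors to length of order $\sqrt n$, so on our scale its non-zero coefficients are at least of order $n^{1/4}$. Their approximation error has vanishing norm. Take $\bm B_j=\bm0$ and $\tau=n^{1/5}$. Lemma \ref{lem:suff}(d) applies with $m=4$, and $s\tau^2=O(n^{9/10})$. The large coefficients have $\bar\gamma_j=O(\tau/n)$ by Markov's inequality, and the approximation error contributes $o(\sqrt n)$ to $\sum_j\bar\theta_j\bar\gamma_j$ by Cauchy--Schwarz.

We do impose three conditions that BCT do not state. The disturbances are independent of the instruments, rather than only uncorrelated with them. Assumption \ref{as:lind} is used for normality; in their setting it reduces to the usual Lindeberg condition for the oracle. Finally, the third condition in \eqref{eq:oracle} asks the oracle to control for eigenvectors that dominate the instruments. The next section shows that this condition cannot be dropped.

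\section{Sharpness of the conditions}\label{sec:sharp}

Consider first Theorem \ref{th:oracle}. Let $\bm G=\bm H$ be one fixed column with $\sum_j\theta_j^2=n$, let $\bm\varepsilon\sim N(\bm0,\bm I)$, and let $\bm\gamma=\bm0$. Every $\Omega$ satisfies the middle condition in \eqref{eq:oracle}, and
\[
\sqrt n(\hat\beta_\Omega-\hat\beta_\emptyset)\sim N\Big(0,\ \frac{n}{\sum_{j\notin\Omega}\theta_j^2}-1\Big).
\]
No estimator can match both oracles unless this variance vanishes. Taking $\theta_j=1$ for all $j$ shows that $s=o(n)$ is necessary. Taking $\theta_1^2=n/2$, the other $\theta_j$ equal, and $\Omega=\{1\}$ shows that the third condition cannot be dropped.

For the overlap condition, consider the model with one endogenous regressor
\[
\bm y=\beta\bm x+\bm E\bm\gamma+\bm\varepsilon,\qquad\bm x=\bm h+\bm\nu,\qquad\bm h=\bm E\bm\theta+\bm\xi,\qquad\bm\varepsilon=\bm\omega+(2-\beta)\bm\nu,
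\]
where $\bm\xi,\bm\nu,\bm\omega$ are independent $N(\bm0,\bm I_n)$. The form of $\bm\varepsilon$ keeps the reduced-form covariance fixed. Let $\mathcal P_n$ contain the distributions with $|\beta|\le1$, $\|\bm\gamma\|^2\le n$, $\|\bm\theta\|^2\le n$ and $\kappa\le\kappa_n$.

Fix $\delta\in(0,1/2)$. Call confidence sets $\mathcal C_n$ \emph{exact} if $\sup_{P\in\mathcal P_n}|P(\beta\in\mathcal C_n)-(1-\delta)|\to0$. Call them \emph{short} if $\sqrt n\operatorname{diam}(\mathcal C_n)=O_p(1)$ uniformly over $\mathcal P_n$.

\begin{theorem}\label{th:sharp}
For any sequence of symmetric SWMs:
\begin{enumerate}
\item[(a)] If $\kappa_n=o(\sqrt n)$, the Wald interval from Algorithm \ref{alg} is exact and short for a suitable $\tau$.
\item[(b)] If $\limsup\kappa_n/\sqrt n>0$, no confidence sets are both exact and short.
\item[(c)] If $\limsup\kappa_n/\sqrt n=\infty$, no estimator is $\sqrt n$-consistent uniformly over $\mathcal P_n$.
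\end{enumerate}
Parts (b) and (c) remain true if $\bm\gamma$ and $\bm\theta$ each have at most $\kappa_n$ non-zero elements.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app}.

Sparse mixtures are a standard tool for such bounds \citep{cg17,cct17}, and \citet{wcg26} give related limits for confidence intervals in a Gaussian location model. Part (b) combines these mixtures with an asymptotic version of the classical completeness argument for similar tests. It applies to $\kappa_n=c\sqrt n$ however small $c$ is. In particular, BCT's sparsity level $O(\sqrt n)$ does not by itself permit uniform normal inference at the parametric rate.

The skewness terms in Assumption \ref{as:over} also reflect a real obstacle.

\begin{prop}\label{pr:skew}
Let $n$ be even, let $\bm W$ link the units in disjoint pairs, and let the eigenvectors be the normalised sums and differences within pairs. Let $\bm G=\bm H$ be a column of ones. Let the $\varepsilon_i$ be i.i.d.\ with mean zero, variance $\sigma^2\in[1,2]$ and $\E\varepsilon_i^4\le5$. Let $\bm\gamma$ have at most $s_n$ non-zero elements and $\|\bm\gamma\|^2\le n$. An estimator $\tilde\beta$ with $\sqrt n(\tilde\beta-\beta_0)/\sigma\to_dN(0,1)$ along every such sequence exists if and only if $s_n=o(n^{1/3})$. In that case Algorithm \ref{alg} provides one.
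\end{prop}

\textbf{Proof:} See Appendix \ref{app}.

\section{Conclusion}\label{sec:conc}

Inference with eigenvector spatial filtering and endogenous regressors does not require the relevant eigenvectors to be found, or to be few. It requires that few of them be common to the outcome and the instruments. Thresholded 2SLS is asymptotically normal up to the sharp overlap threshold, and it matches the known-support estimator up to the sharp sparsity threshold.

Several questions remain. Our threshold is non-random and depends on the units of measurement, so a data-driven rule would be useful. We have not examined finite-sample performance. We also do not cover heteroskedastic unit-level innovations, or spatial lags of the outcome of unbounded order.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{ar49} Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

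\bibitem[Barde et~al.(2024)]{bct24} Barde, S., Cherodian, R. and Tchuente, G. (2024). Moran's $I$ 2-Stage Lasso: for models with spatial correlation and endogenous variables. arXiv:2404.02584.

\bibitem[Barde et~al.(2025)]{bct25} Barde, S., Cherodian, R. and Tchuente, G. (2025). Moran's $I$ Lasso for models with spatially correlated data. \emph{Econometrics Journal} 28, 423--441.

\bibitem[Belloni et~al.(2014)]{bch14} Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81, 608--650.

\bibitem[Beyhum(2019)]{beyhum19} Beyhum, J. (2019). Inference robust to outliers with $\ell_1$-norm penalization. arXiv:1906.01302.

\bibitem[Boucheron et~al.(2013)]{blm13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bradic et~al.(2019)]{bwz19} Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

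\bibitem[Burman et~al.(2025)]{bod25} Burman, A., Ogburn, E. L. and Datta, A. (2025). Robust spatial confounding adjustment via basis voting. arXiv:2510.22464.

\bibitem[Cai and Guo(2017)]{cg17} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45, 615--646.

\bibitem[Chernozhukov et~al.(2015)]{chs15} Chernozhukov, V., Hansen, C. and Spindler, M. (2015). Post-selection and post-regularization inference in linear models with many controls and instruments. \emph{American Economic Review} 105(5), 486--490.

\bibitem[Chernozhukov et~al.(2018)]{dml18} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

\bibitem[Chetverikov et~al.(2026)]{cst26} Chetverikov, D., S{\o}rensen, J. R.-V. and Tsyvinski, A. (2026). Triple/double-debiased Lasso. arXiv:2603.20134.

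\bibitem[Collier et~al.(2017)]{cct17} Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics} 45, 923--958.

\bibitem[Gannaz(2007)]{gannaz07} Gannaz, I. (2007). Robust estimation and wavelet thresholding in partially linear models. \emph{Statistics and Computing} 17, 293--310.

\bibitem[Griffith(2003)]{grif03} Griffith, D. A. (2003). \emph{Spatial Autocorrelation and Spatial Filtering}. Springer.

\bibitem[Guan et~al.(2023)]{guan23} Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. \emph{Biometrika} 110, 699--719.

\bibitem[Javanmard and Montanari(2018)]{jm18} Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Annals of Statistics} 46, 2593--2622.

\bibitem[Kojevnikov et~al.(2021)]{kms21} Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.

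\bibitem[Krasker and Welsch(1985)]{kw85} Krasker, W. S. and Welsch, R. E. (1985). Resistant estimation for simultaneous-equations models using weighted instrumental variables. \emph{Econometrica} 53, 1475--1488.

\bibitem[Leeb and P\"otscher(2005)]{lp05} Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.

\bibitem[Liu et~al.(2023)]{lww23} Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

\bibitem[Lugosi and Mendelson(2021)]{lm21} Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Annals of Statistics} 49, 393--410.

\bibitem[Schur and Peters(2024)]{sp24} Schur, F. and Peters, J. (2024). DecoR: deconfounding time series with robust regression. arXiv:2406.07005.

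\bibitem[She and Owen(2011)]{so11} She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. \emph{Journal of the American Statistical Association} 106, 626--639.

\bibitem[Wang et~al.(2026)]{wcg26} Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

\bibitem[White(1980)]{white80} White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48, 817--838.

\end{thebibliography}

\appendix
\section{Additional lemmas and proofs of the main results}\label{app}

We write $C$ for constants that do not depend on $n$, $i$ or $j$. The function $\psi_\tau$ is odd and satisfies
\[
|\psi_\tau(x)|\le\min(|x|,2\tau),\qquad|\psi_\tau(x)-x|\le|x|\one\{|x|>\tau\},\qquad|\psi_\tau^{(l)}|\le C\tau^{1-l}\quad(l=1,2,3).
\]
Since $\psi_\tau'(a)=1$ for $|a|\le\tau$,
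\begin{equation}\label{eq:der}
|\psi_\tau'(a+x)-1|\le C\big(\one\{|a|>\tau\}+|x|/\tau\big).
\end{equation}
A linear form in the innovations with bounded variance has a bounded fourth moment, as is seen by expanding the fourth power. Hence $\E u_j^4+\E\|\bm v_j\|^4\le C$. By orthogonality of $\bm E$, the $u_j$ are uncorrelated across $j$, and so are the $\bm v_j$. The two families are independent of each other.

\begin{proof}[Proof of Lemma \ref{lem:suff}]
Let $X$ be $u_j$ or an element of $\bm v_j$. Then $X=\sum_ie_{ij}\zeta_i$ with independent centred $\zeta_i$ whose fourth moments are bounded.

In case (a), $X$ is symmetric, so $\rho_j=0$. In case (b), replace the $\zeta_i$ one at a time by independent centred normal variables with the same variances. By a third-order Taylor expansion, this changes $\E\psi_\tau(X)$ by at most $C\tau^{-2}\sum_i|e_{ij}|^3\le C\tau^{-2}n^{-1/2}$. The final expectation is zero, so $\sum_j\rho_j^2\le C\tau^{-4}$.

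For the other cases, $\E X=0$ gives $|\E\psi_\tau(X)|\le\E|X|\one\{|X|>\tau\}$. In case (c), $X$ is uniformly sub-Gaussian, so this is at most $Ce^{-\tau^2/C}$. In case (d), $\E|X|^m\le C$ by Rosenthal's inequality, so it is at most $C\tau^{1-m}$. In both cases $\sum_j\rho_j^2\to0$.

Since $\bar\theta_j\le\|\bm\theta_j\|$ and $\bar\gamma_j\le|\gamma_j|$, Cauchy--Schwarz shows that the terms involving $\rho_j$ in Assumption \ref{as:over}.2 sum to $o(\sqrt n)$. Finally, $\sum_j\bar\theta_j\bar\gamma_j\le4\kappa\tau^2$, and the sum in Assumption \ref{as:over}.3 is at most $\kappa\tau^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Regard $F=\sum_jf_j(\bm\xi_j^*)$ as a function of $\bm\xi_1,\dots,\bm\xi_n$. It grows at most quadratically, so it is square integrable. Its gradient in $\bm\xi_i$ is $\nabla_iF=\sum_je_{ij}\nabla f_j(\bm\xi_j^*)$, which is Lipschitz in $\bm\xi_i$ with constant $l_i=\sum_je_{ij}^2L_j$. Let $F_i$ and $\bm D_i$ be $F$ and $\nabla_iF$ with $\bm\xi_i$ set to zero. Then
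\[
|F-F_i-\bm D_i'\bm\xi_i|\le l_i\|\bm\xi_i\|^2/2,\qquad\|\bm D_i-\nabla_iF\|\le l_i\|\bm\xi_i\| .
\]
As $\bm D_i$ is independent of $\bm\xi_i$,
\[
\E(F-F_i)^2\le2\E\|\bm D_i\|^2+Kl_i^2/2\le4\E\|\nabla_iF\|^2+(4p+K/2)l_i^2 .
\]
The Efron--Stein inequality states that $\var F\le\sum_i\E(F-F_i)^2$ for any square-integrable $F_i$ that are functions of the variables other than $\bm\xi_i$ \citep[Theorem 3.1]{blm13}. Orthogonality gives $\sum_i\|\nabla_iF\|^2=\sum_j\|\nabla f_j(\bm\xi_j^*)\|^2$. The matrix $(e_{ij}^2)$ is doubly stochastic, so Jensen's inequality gives $\sum_il_i^2\le\sum_jL_j^2$.
\end{proof}

Lemmas \ref{lem:basic}--\ref{lem:clt} maintain Assumptions \ref{as:reg} and \ref{as:over}. Put
\[
\bm a_j=\E\bm z_j,\qquad m_j=\E\psi_\tau(r_j),\qquad I_j=\one\{\|\bm\theta_j\|>\tau\},\qquad J_j=\one\{|\gamma_j|>\tau\}.
\]
Assumption \ref{as:reg} gives
\begin{equation}\label{eq:energy}
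\sum_j(I_j+J_j)\le2Kn/\tau^2=o(n),\qquad\sum_j\big\{\E\|\bm z_j\|^2+\E\psi_\tau(r_j)^2\big\}=O(n).
\end{equation}

\begin{lem}\label{lem:basic}
The following bounds hold:
\begin{enumerate}
\item[(i)] $\sum_j\E\|\bm z_j-\bm\alpha_j-\bm v_j\|^2=o(n)$;
\item[(ii)] $\sum_j\|\bm a_j\||m_j|=o(\sqrt n)$;
\item[(iii)] $\sum_jm_j^2(I_j+\tau^{-2})=o(n)$ and $\sum_j\E\|\bm z_j\|^2(J_j+\tau^{-2})=o(n)$;
\item[(iv)] $\sum_j\|\bm\alpha_j\||\gamma_j|=o(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Integrating \eqref{eq:der} gives $\|\bm z_j-\bm\alpha_j-\bm v_j\|\le C(I_j\|\bm v_j\|+\|\bm v_j\|^2/\tau)$. The sum is therefore at most $C\sum_j(I_j+\tau^{-2})=o(n)$.

(ii) As $\psi_\tau$ is $C$-Lipschitz and bounded by $2\tau$, we have $\|\bm a_j\|\le C\bar\theta_j+\rho_j$. Likewise $|m_j|\le C\bar\gamma_j+\rho_j$ if $|\gamma_j|\le4\tau$. If $|\gamma_j|>4\tau$, then $\psi_\tau(r_j)\ne0$ requires $|u_j|\ge|\gamma_j|/2$, so $|m_j|\le2\bar\gamma_j$. Now use Assumption \ref{as:over}.2.

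(iii) The terms with $\tau^{-2}$ are $o(n)$ by \eqref{eq:energy}. Next, $m_j^2I_j\le2\bar\theta_j|m_j|$, which sums to $o(\sqrt n)$ as in (ii). Also $\|\bm\alpha_j\|\le C\bar\theta_j$, so $\E\|\bm z_j\|^2\le C(\bar\theta_j^2+1)$. It remains to note that
\[
\sum_j\bar\theta_j^2J_j\le\sum_j\bar\theta_j\bar\gamma_j+\sum_{|\gamma_j|>4\tau}\bar\theta_j^2=o(n).
\]

(iv) By Cauchy--Schwarz, $\sum_j\bar\theta_j|\gamma_j|\le\sum_j\bar\theta_j\bar\gamma_j+\|\bm\gamma\|\big(\sum_{|\gamma_j|>4\tau}\bar\theta_j^2\big)^{1/2}=o(n)$.
\end{proof}

\begin{lem}\label{lem:lin}
Let $\bm R_j=\bm z_j\psi_\tau(r_j)-\bm\ell_j$. Then $\E\|\sum_j\bm R_j\|^2=o(n)$ and $\sum_j\E\|\bm R_j\|^2=o(n)$.
\end{lem}

\begin{proof}
We have the identity
\begin{align*}
\bm R_j={}&\bm a_jm_j+m_j(\bm z_j-\bm a_j-\bm v_j)+(m_j-c_j)\bm v_j\\
&+\bm z_j\{\psi_\tau(r_j)-m_j-u_j\}+(\bm z_j-\bm\alpha_j-\bm v_j)u_j .
\end{align*}
Call the five terms $\bm R_{j1},\dots,\bm R_{j5}$. Both claims hold for $\bm R_{j1}$ by Lemma \ref{lem:basic}(ii). For each $t\ge2$ we find numbers $b_j\ge0$ with $\sum_jb_j=o(n)$ such that, for every index set $\mathcal J$,
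\[
\E\Big\|\sum_{j\in\mathcal J}\bm R_{jt}\Big\|^2\le C\sum_{j\in\mathcal J}b_j .
\]
Taking the full set and the singletons then proves the lemma.

For $t=2$, element $l$ of $\bm R_{j2}$ is $f_j(\bm\xi_j^*)-\E f_j(\bm\xi_j^*)$, where
\[
f_j(\bm x)=m_j\{\psi_\tau(\theta_{jl}+(\bm B_j\bm x)_l)-(\bm B_j\bm x)_l\}.
\]
Here $L_j\le C|m_j|/\tau$, and \eqref{eq:der} gives $\E\|\nabla f_j(\bm\xi^*_j)\|^2\le Cm_j^2(I_j+\tau^{-2})$. Lemma \ref{lem:var}, with $f_j=0$ outside $\mathcal J$, gives $b_j=m_j^2(I_j+\tau^{-2})$.

For $t=3$, Taylor's theorem and $\E u_j=0$ give $|m_j-c_j|\le C/\tau$. The $\bm v_j$ are uncorrelated, so $b_j=\tau^{-2}$ works.

For $t=4$, condition on the $\bm\xi_i$ and apply Lemma \ref{lem:var} to the $\eta_i$, with $f_j(x)=z_{jl}\{\psi_\tau(\gamma_j+d_jx)-d_jx\}$. As for $t=2$, this gives $b_j=\E\|\bm z_j\|^2(J_j+\tau^{-2})$.

For $t=5$, the $u_j$ are centred and uncorrelated given the $\bm\xi_i$, so $b_j=\E\|\bm z_j-\bm\alpha_j-\bm v_j\|^2$ works.

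In each case $\sum_jb_j=o(n)$, by Lemma \ref{lem:basic} or because $\tau\to\infty$.
\end{proof}

\begin{lem}\label{lem:second}
(i) In the setting of Lemma \ref{lem:var}, let $X_j$ and $Y_j$ be real affine functions of $\bm\xi_j^*$ with uniformly bounded slopes, and with intercepts whose squares sum to $O(n)$. Then $n^{-1}\sum_j(X_jY_j-\E X_jY_j)\to_p0$.

(ii) $\hat{\bm M}-\bm M_n\to_p\bm0$ and $\hat{\bm\Sigma}(\bm\beta_0)-\bm\Sigma_n\to_p\bm0$.
\end{lem}

\begin{proof}
(i) The product $X_jY_j$ has a bounded Hessian, and its expected squared gradient is at most $C\E(X_j^2+Y_j^2)$. Lemma \ref{lem:var} gives $\var(\sum_jX_jY_j)=O(n)$.

(ii) By Lemma \ref{lem:basic}(i) and Cauchy--Schwarz, replacing $\bm z_j$ by $\bm\alpha_j+\bm v_j$ changes $\hat{\bm M}$ by $o_p(1)$. The first claim then follows from (i).

For the second, Lemma \ref{lem:lin} and Cauchy--Schwarz give
\[
\E\hat{\bm\Sigma}(\bm\beta_0)=n^{-1}\sum_j\E(\bm\ell_j+\bm R_j)(\bm\ell_j+\bm R_j)'=\bm\Sigma_n+o(1).
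\]
Consider the element $n^{-1}\sum_jz_{jl}z_{jl'}\psi_\tau(r_j)^2$. A product of two factors $\psi_\tau$ has first derivatives bounded by $C\tau$ and second derivatives bounded by $C$. By Lemma \ref{lem:var}, the variance of this element given the $\bm\xi_i$ is at most
\[
Cn^{-2}\tau^2\sum_j\|\bm z_j\|^4\le Cn^{-2}\tau^4\sum_j\|\bm z_j\|^2 .
\]
Its conditional mean is $n^{-1}\sum_j\mu_jz_{jl}z_{jl'}$, where $\mu_j=\E\psi_\tau(r_j)^2\le4\tau^2$. By Lemma \ref{lem:var} again, this mean has variance at most $Cn^{-2}\tau^2\sum_j\mu_j^2\le Cn^{-2}\tau^4\sum_j\mu_j$. By \eqref{eq:energy}, the total variance is $O(\tau^4/n)=o(1)$.
\end{proof}

The argument for $\hat{\bm M}$ also applies to $\hat{\bm Q}$. Suppose that $\bm g_j$ is affine in $\sum_ie_{ij}\tilde{\bm\xi}_i$, with slopes and intercepts as in part (i), where the $\tilde{\bm\xi}_i$ contain the $\bm\xi_i$ and satisfy the conditions of Lemma \ref{lem:var}. This is the form of a linear spatial first stage with bounded filters. Then $\hat{\bm Q}-\bm Q_n\to_p\bm0$ with $\bm Q_n=n^{-1}\sum_j\E(\bm\alpha_j+\bm v_j)\bm g_j'$.

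\begin{lem}\label{lem:clt}
If Assumption \ref{as:lind} also holds, then for each $\bm t\in\R^q$,
\[
\E\exp\Big(\mathrm i\,n^{-1/2}\sum_j\bm t'\bm\ell_j\Big)-\exp(-\bm t'\bm\Sigma_n\bm t/2)\to0 .
\]
\end{lem}

\begin{proof}
Write $n^{-1/2}\sum_j\bm t'\bm\ell_j=\sum_iP_i\eta_i+\sum_i\bm N_i'\bm\xi_i$, where
\[
P_i=n^{-1/2}\sum_je_{ij}d_j\bm t'(\bm\alpha_j+\bm v_j),\qquad\bm N_i=n^{-1/2}\sum_je_{ij}c_j\bm B_j'\bm t .
\]
Let $\sigma_1^2=\E\sum_iP_i^2$ and $\sigma_2^2=\sum_i\|\bm N_i\|^2$. By orthogonality, $\sigma_1^2+\sigma_2^2=\bm t'\bm\Sigma_n\bm t=O(1)$. Lemma \ref{lem:second}(i) gives
\[
\sum_iP_i^2=n^{-1}\sum_jd_j^2\{\bm t'(\bm\alpha_j+\bm v_j)\}^2=\sigma_1^2+o_p(1).
\]
We claim that
\[
\E\big[e^{\mathrm i\sum_iP_i\eta_i}\mid\bm\xi_1,\dots,\bm\xi_n\big]=e^{-\sigma_1^2/2}+o_p(1),\qquad\E e^{\mathrm i\sum_i\bm N_i'\bm\xi_i}=e^{-\sigma_2^2/2}+o(1).
\]
This is immediate for Gaussian innovations. Otherwise, replacing the innovations one at a time by normal variables changes the two expectations by at most $C\sum_i|P_i|^3$ and $C\sum_i\|\bm N_i\|^3$. Assumption \ref{as:lind} gives $\max_i\|\bm N_i\|\to0$ and $\max_i|\E P_i|\to0$. Each $\sqrt n(P_i-\E P_i)$ is a linear form in the innovations with bounded variance, so $\sum_i\E(P_i-\E P_i)^4=O(1/n)$. Hence $\max_i|P_i|\to_p0$, and both errors vanish. The lemma follows by iterated expectations and bounded convergence.
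\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
By Lemma \ref{lem:second} and Assumption \ref{as:rank}.1, the eigenvalues of $\bm M_n$ are eventually bounded away from zero. So are those of $\bm\Sigma_n\succeq K^{-2}\bm M_n$, and both matrices are bounded. Cauchy--Schwarz gives $\hat{\bm Q}=O_p(1)$, so $\bm Q_n$ is bounded. Thus $\bm A_n$ is bounded and $\hat{\bm A}-\bm A_n\to_p\bm0$. The claim about the eigenvalues of $\bm V_n$ follows from $\bm A_n\bm Q_n=\bm I$.

\emph{Starting value.} Let $\bm\Delta_t=\bm b_t-\bm\beta_0$. Then $\bm\Delta_0=\hat{\bm A}n^{-1}\sum_j\bm z_jr_j$, and
\[
\sum_j\bm z_jr_j=\sum_j\bm z_ju_j+\sum_j\bm v_j\gamma_j+\sum_j\bm\alpha_j\gamma_j+\sum_j(\bm z_j-\bm\alpha_j-\bm v_j)\gamma_j .
\]
The first two sums have second moments $O(n)$. The third is $o(n)$ by Lemma \ref{lem:basic}(iv). The fourth is $o_p(n)$ by Lemma \ref{lem:basic}(i) and Cauchy--Schwarz. Hence $\bm\Delta_0=o_p(1)$.

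\emph{Iteration.} Since $\hat{\bm A}\hat{\bm Q}=\bm I$, step 3 of the algorithm reads
\[
\bm\Delta_{t+1}=\bm\Delta_t+\hat{\bm A}\,n^{-1}\sum_j\bm z_j\psi_\tau(r_j-\bm g_j'\bm\Delta_t).
\]
Let $\bm U=n^{-1/2}\hat{\bm A}\bm S(\bm\beta_0)$. By Lemma \ref{lem:lin},
\[
\sqrt n\,\bm U=\bm A_nn^{-1/2}\sum_j\bm\ell_j+o_p(1)=O_p(1).
\]
Expand $\psi_\tau$ about $r_j$ and use $\|\bm z_j\|\sup|\psi_\tau''|\le C$. For all $t$,
\[
\|\bm\Delta_{t+1}-\bm U\|\le\Lambda_1\|\bm\Delta_t\|+\Lambda_2\|\bm\Delta_t\|^2,
\]
where
\[
\Lambda_1=\frac{\|\hat{\bm A}\|\|\bm G\|}{n}\Big(\sum_j\|\bm z_j\|^2\{1-\psi_\tau'(r_j)\}^2\Big)^{1/2},\qquad\Lambda_2=\frac{C\|\hat{\bm A}\|\|\bm G\|^2}{n}=O_p(1).
\]
By independence, \eqref{eq:der} and Lemma \ref{lem:basic}(iii), the sum inside $\Lambda_1$ has expectation $o(n)$. Thus $\Lambda_1=o_p(1)$.

Put $R=\max(\|\bm\Delta_0\|,2\|\bm U\|)$ and $\Lambda=\Lambda_1+\Lambda_2R=o_p(1)$. On the event $\Lambda\le1/2$, induction gives, for all $t$,
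\[
\|\bm\Delta_t\|\le R,\qquad\|\bm\Delta_{t+1}-\bm U\|\le\Lambda\|\bm\Delta_t\|,\qquad\|\bm\Delta_t\|\le2\|\bm U\|+2^{-t}\|\bm\Delta_0\| .
\]
Therefore $\bm\Delta_{T-1}=O_p(n^{-1/2})$ and $\bm\Delta_T=\bm U+o_p(n^{-1/2})$, which is the stated expansion.

\emph{Variance.} The function $\psi_\tau^2$ is $C\tau$-Lipschitz and $\|\bm z_j\|\le C\tau$, so
\[
\|\hat{\bm\Sigma}(\hat{\bm\beta})-\hat{\bm\Sigma}(\bm\beta_0)\|\le C\tau^2\|\bm\Delta_T\|\,n^{-1}\sum_j\|\bm z_j\|\|\bm g_j\|=O_p(\tau^2/\sqrt n)=o_p(1).
\]
Lemma \ref{lem:second}(ii) now gives $\hat{\bm V}-\bm V_n\to_p\bm0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Every subsequence has a further subsequence along which $\bm\Sigma_n$ converges to a positive definite $\bm\Sigma$. This uses only part 1 of Assumption \ref{as:rank}. Along it, Lemmas \ref{lem:lin}--\ref{lem:clt} give
\[
\bm S(\bm\beta_0)=n^{-1/2}\sum_j\bm\ell_j+o_p(1)\to_dN(\bm0,\bm\Sigma),\qquad\hat{\bm\Sigma}(\bm\beta_0)\to_p\bm\Sigma .
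\]
This proves the $\chi^2$ limit. Under Assumption \ref{as:rank}.2 we may also take $\bm A_n$ convergent. The first statement then follows from Theorem \ref{th:cons} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Let $\bm h_j^o=\bm h_j\one\{j\notin\Omega\}$. By \eqref{eq:oracle},
\begin{equation}\label{eq:close}
\begin{aligned}
\sum_j\E\|\bm h_j^o-\bm\alpha_j-\bm v_j\|^2&\le Cs\tau^2+\sum_{j\notin\Omega}\|\bm\theta_j\|^2I_j=o(n),\\
\sum_jc_j^2&\le4s\tau^2+o(1)=o(n).
\end{aligned}
\end{equation}
With Lemma \ref{lem:basic}(i), this gives $\sum_j\|\bm z_j-\bm h_j^o\|^2=o_p(n)$. By Cauchy--Schwarz, $\hat{\bm M}-\hat{\bm M}_\Omega$ and $\hat{\bm Q}-\hat{\bm Q}_\Omega$ are $o_p(1)$. Hence Assumption \ref{as:rank} holds, and the analogue $\hat{\bm A}_\Omega$ of $\hat{\bm A}$ equals $\bm A_n+o_p(1)$.

Partialling out $\bm E_\Omega$ gives
\[
\hat{\bm\beta}_\Omega-\bm\beta_0=\hat{\bm A}_\Omega n^{-1}\sum_j\bm h_j^or_j,\qquad\hat{\bm\gamma}_\Omega=\bm E_\Omega'(\bm y-\bm G\hat{\bm\beta}_\Omega).
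\]
Moreover,
\[
\sum_j(\bm h_j^or_j-\bm\ell_j)=\sum_{j\notin\Omega}\bm h_j\gamma_j+\sum_j(\bm h_j^o-\bm\alpha_j-\bm v_j)u_j-\sum_jc_j\bm v_j .
\]
The first sum is $o_p(\sqrt n)$ by Cauchy--Schwarz and \eqref{eq:oracle}. The other two have second moments $o(n)$ by \eqref{eq:close}. Theorem \ref{th:cons} therefore gives $\sqrt n(\hat{\bm\beta}-\hat{\bm\beta}_\Omega)=o_p(1)$. The eigenvector coefficients differ by at most $\|\bm G\|\|\hat{\bm\beta}-\hat{\bm\beta}_\Omega\|=o_p(1)$.

If $d_j=\sigma$, then \eqref{eq:close} gives $\bm\Sigma_n=\sigma^2\bm M_n+o(1)$. Thus $\bm V_n=\sigma^2(\bm Q_n'\bm M_n^{-1}\bm Q_n)^{-1}+o(1)$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(a) Choose $\tau\to\infty$ with $(\kappa_n+1)\tau^2=o(\sqrt n)$. Along any sequence in $\mathcal P_n$, Assumptions \ref{as:reg} and \ref{as:lind} hold, and Assumption \ref{as:over} holds by Lemma \ref{lem:suff}(a). Assumption \ref{as:rank} follows from Lemma \ref{lem:second} and the remark after it, because $M_n\ge1$ and $Q_n=1+n^{-1}\sum_j\theta_j\psi_\tau(\theta_j)\ge1$. Now apply Theorems \ref{th:cons} and \ref{th:clt}.

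\emph{Preliminaries for (b) and (c).} The data are equivalent to $\bm\nu=\bm x-\bm h$ together with
\[
X_j=\bm e_j'\bm h=\theta_j+\bm e_j'\bm\xi,\qquad Y_j=\bm e_j'(\bm y-2\bm\nu)=\beta X_j+\gamma_j+\bm e_j'\bm\omega .
\]
The vector $\bm\nu$ is independent of these pairs and its law involves no parameter. Let $P_0$ be the law with $\beta=0$ and $\bm\gamma=\bm\theta=\bm0$. Under $P_0$ the pairs are i.i.d.\ copies of $(X,Y)\sim N(\bm0,\bm I_2)$. Below, norms and inner products of functions are those of $L^2(P_0)$.

For centred $f$, put $\mathcal L_n(f)=\prod_j\{1+n^{-1/2}f(X_j,Y_j)\}$. Independence gives $\E_0\mathcal L_n(f)\mathcal L_n(g)=(1+\langle f,g\rangle/n)^n$ for real centred $f$ and $g$. If such functions satisfy $f_n\to f$ and $g_n\to g$ in $L^2$, then
\begin{equation}\label{eq:D}
\E_0\{\mathcal L_n(f_n)-\mathcal L_n(g_n)\}^2\to D(f,g):=e^{\|f\|^2}-2e^{\langle f,g\rangle}+e^{\|g\|^2}.
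\end{equation}
The function $D$ is continuous and vanishes when $f=g$.

Fix $t>0$ and let $b=t/\sqrt n$. Let $P_t$ be the law with $\beta=b$ and $\bm\gamma=\bm\theta=\bm0$. Its likelihood ratio for one pair is $l_b=\exp(bXY-b^2X^2/2)$. From $\E_0l_b^2=(1-2b^2)^{-1/2}$ and $\E_0l_bXY=b$ we get $\|l_b-1-bXY\|^2=O(b^4)$. Thus $dP_t/dP_0=\mathcal L_n(f_n)$ with $f_n=\sqrt n(l_b-1)\to tXY$ in $L^2$.

Next fix $a>0$ and $\lambda_1,\lambda_2\ge0$, and draw the pairs $(\theta_j,\gamma_j)$ independently as follows. Each of $\pm(a,a)$ has probability $\lambda_1/(2\sqrt n)$, each of $\pm(a,-a)$ has probability $\lambda_2/(2\sqrt n)$, and the remaining mass is at $(0,0)$. When $\beta=0$, this mixture has likelihood ratio $\mathcal L_n(\lambda_1\chi_++\lambda_2\chi_-)$, where
\[
\chi_\pm=e^{-a^2}\cosh\{a(X\pm Y)\}-1 .
\]
With $\lambda=t/(2a^2)$, dominated convergence gives, in $L^2$ as $a\to0$,
\begin{equation}\label{eq:smalla}
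\lambda\chi_\pm\to t\{(X\pm Y)^2-2\}/4,\qquad\text{so}\qquad\lambda(\chi_+-\chi_-)\to tXY .
\end{equation}

(b) Work along a subsequence with $\kappa_n\ge c\sqrt n$ for some $c>0$, and let $\mathcal C_n$ be exact. Define
\[
F_n(\lambda_1,\lambda_2)=\E_0\big[\one\{0\in\mathcal C_n\}\mathcal L_n(\lambda_1\chi_++\lambda_2\chi_-)\big].
\]
If $\lambda_1,\lambda_2\in[0,c/4]$, then with probability tending to one at most $c\sqrt n$ pairs are non-zero, and the drawn law lies in $\mathcal P_n$. Exactness gives $F_n\to1-\delta$ on $[0,c/4]^2$.

Each $F_n$ is a polynomial. For complex arguments, Cauchy--Schwarz gives $|F_n|^2\le\exp(\|\lambda_1\chi_++\lambda_2\chi_-\|^2)$. Vitali's theorem states that a locally bounded sequence of entire functions that converges on a set with a limit point converges everywhere to an entire function. Apply it, with the identity theorem, first in $\lambda_1$ and then in $\lambda_2$. This gives $F_n\to1-\delta$ on all of $\mathbb C^2$, and in particular at $(\lambda,-\lambda)$. By \eqref{eq:D},
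\[
\limsup_n|P_t(0\in\mathcal C_n)-(1-\delta)|\le D\big(tXY,\lambda(\chi_+-\chi_-)\big)^{1/2}.
\]
The left side does not depend on $a$, so it is zero by \eqref{eq:smalla}. Exactness also gives $P_t(t/\sqrt n\in\mathcal C_n)\to1-\delta$. Hence, for every $t$,
\[
\liminf_nP_t\big(\sqrt n\operatorname{diam}(\mathcal C_n)\ge t\big)\ge1-2\delta>0,
\]
and $\mathcal C_n$ is not short.

(c) Work along a subsequence with $\kappa_n/\sqrt n\to\infty$. Compare the mixture with $\beta=0$ and weights $(\lambda,0)$ to the mixture with $\beta=b$ and weights $(0,\lambda)$. For fixed $a$, both have $O_p(\sqrt n)$ non-zero pairs, so the drawn laws lie in $\mathcal P_n$ with probability tending to one.

The first mixture has likelihood ratio $\mathcal L_n(\lambda\chi_+)$. The second has $\mathcal L_n(f_n+\lambda(\tilde l_b-l_b))$, where
\[
\tilde l_b=l_b\,e^{-a^2}\cosh\{a(X-Y+bX)\}.
\]
By dominated convergence, $\tilde l_b-l_b\to\chi_-$ in $L^2$. By \eqref{eq:D}, the squared $L^2$ distance between the two ratios tends to $D(\lambda\chi_+,tXY+\lambda\chi_-)$. By \eqref{eq:smalla}, this is below one for small $a$. The total variation distance is then eventually at most $1/2$. Under one of the two mixtures, any estimator therefore errs by at least $t/(2\sqrt n)$ with probability at least $1/4$. As $t$ is arbitrary, (c) follows.

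In (b) and (c) the drawn $\bm\gamma$ and $\bm\theta$ have the same support, which proves the final statement of the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:skew}]
Here $B_j=0$, $d_j=\sigma$ and $\theta_j\in\{0,\sqrt2\}$. For $\tau\ge\sqrt2$ we have $\hat M=\hat Q=1$, $V_n=\sigma^2$ and $\sum_je_{ij}d_j\alpha_j=\sigma$. Thus Assumptions \ref{as:reg}, \ref{as:rank} and \ref{as:lind} hold. The proof of Lemma \ref{lem:suff} gives $\rho_j\le C\tau^{-3}$, so the sum in Assumption \ref{as:over}.2 is at most $C(s_n\tau+n\tau^{-3})$. If $s_n=o(n^{1/3})$, Assumption \ref{as:over} therefore holds when $\tau/n^{1/6}$ diverges slowly enough, and Theorems \ref{th:cons} and \ref{th:clt} apply.

The converse uses a standard construction from robust mean estimation \citep[see][]{lm21}. Suppose that $s_n\ge cn^{1/3}$ along a subsequence and that $\tilde\beta$ has the stated property. Put $\pi=(c/4)n^{-2/3}$ and $a=\pi^{-1/4}$. Let $y_i=\omega_i+a(b_i-\pi)$, where the $\omega_i\sim N(0,1)$ and $b_i\sim\text{Bernoulli}(\pi)$ are all independent.

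For large $n$ this law belongs to the class, with $\beta_0=0$, $\bm\gamma=\bm0$, $\sigma^2\to1$ and $\E\varepsilon_i^4\to4$. Hence $\sqrt n\tilde\beta\to_dN(0,1)$.

Given $\bm b=(b_i)$, the same data follow the model with $\beta_0=-a\pi$, $\bm E\bm\gamma=a\bm b$ and standard normal errors. This $\bm\gamma$ has at most $2\sum_ib_i$ non-zero elements and squared norm $a^2\sum_ib_i=O_p(n^{2/3})$, so it is admissible with probability tending to one. Convergence along every admissible sequence is uniform, so $\sqrt n(\tilde\beta+a\pi)\to_dN(0,1)$ as well. This is impossible, because $\sqrt n\,a\pi=(c/4)^{3/4}>0$.
\end{proof}

\end{document}
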